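# Optimal Transport Weights: A Logarithmic Barrier at Fixed Penalty and a Way Around It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal Optimal Transport (COT; Dunipace, 2021) weights each treatment group to minimize its Sinkhorn divergence from the full sample. We ask how close the exact minimizer, without added moment constraints, can come to the inverse propensity weights. Assume strict overlap and an atomless covariate distribution on a compact space. Fix the entropic penalty $\lambda$, and take any continuous cost $c$ for which $\exp(-c/\lambda)$ is strictly positive definite. We show that the mean squared error of the rescaled weights is at least $1/\{\log n\,(\log\log n)^3\}$ for infinitely many $n$. The same barrier holds for nonnegative, unpenalized kernel and energy balancing weights with a fixed kernel.

We then study the cost $1/\log(1+|x-x'|^{-2})$ on a cube of any dimension $d$, with a covariate density bounded above and below and a Hölder propensity score. At fixed $\lambda$ its error is $O(1/\log n)$, so the barrier is sharp up to powers of $\log\log n$. With $\lambda=b/\log^2 n$ and $b$ a large constant, the same cost has polynomially small error. In both regimes COT is semiparametrically efficient if the outcome regressions have Sobolev smoothness above $d/2$ and the conditional variances are bounded.

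## 1 Introduction

A weighting estimator of a causal effect must balance the covariates without letting its weights become too variable. Kernel methods usually achieve this by adding a ridge penalty to a measure of imbalance (Wong and Chan, 2018; Kallus, 2020). Such penalized weights can be semiparametrically efficient (Hirshberg et al., 2019). Other proposals minimize only a distance between distributions. Huling and Mak (2024) use the energy distance, and the Causal Optimal Transport (COT) of Dunipace (2021) uses the Sinkhorn divergence.

Dunipace argues that the COT weights approach the inverse propensity weights and deduces efficiency. The argument passes from weak convergence of the weighted sample to convergence of the individual weights. That step is not valid in general: doubling the inverse propensity weights on a random half of the treated units, and discarding the other half, preserves weak convergence. We therefore do not rely on those results. The same paper leaves the role of the cost function open. It also reports from simulations that intermediate entropic penalties recover the inverse propensity weights better than large ones.

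We give a lower bound and an example. At a fixed penalty, no continuous cost with a strictly positive definite Gibbs kernel makes the weights converge much faster than $1/\log n$. This holds for each atomless covariate distribution on a compact space, even in a randomized trial. For regular designs on a cube, one explicit cost attains the rate $1/\log n$ and makes COT efficient for smooth outcome regressions. When the penalty shrinks like $1/\log^2 n$, that same cost converges at a polynomial rate. It then outperforms both of the methods between which COT interpolates, nearest neighbor matching and unpenalized balancing with a fixed kernel.

The closest ideas come from minimum-norm interpolation. Spectra of order $1/(j\log^2 j)$ supply an implicit ridge penalty (Bartlett et al., 2020; Barzilai and Shamir, 2024), and so do kernels with a spike adapted to $n$ (Haas et al., 2023). Our example borrows this mechanism. The lower bounds of Rakhlin and Zhai (2019), Bartlett et al. (2020) and Li et al. (2023) concern a linear estimator and restrict the kernel or its eigenfunctions. Ours needs no spectral assumption. It applies to a nonlinear program whose active nonnegativity constraints depend on the data.

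Section 2 fixes notation and assumptions. Section 3 states the results, Section 4 relates them to other weighting methods, and Section 5 lists what remains open. All proofs are in Appendix A.

## 2 Setup

### 2.1 The potential outcomes framework

We observe $n$ independent copies of $(X,Z,Y)$. The treatment $Z$ is binary, $Y=Y(Z)$, and both potential outcomes have finite variance. The covariate $X$ has law $\alpha$ on a compact metric space $\mathcal X$. Write
$$e(x)=P(Z=1\mid X=x),\qquad e_i=e(X_i),\qquad \mu_z(x)=E\{Y(z)\mid X=x\}.$$

### 2.2 Causal estimands

The target is $\tau=E\{Y(1)-Y(0)\}$. Given probability vectors $w$ and $w'$ supported on the treated and the control units, the estimator is $\hat\tau=\sum_i(w_i-w_i')Y_i$. An empty group receives the zero vector. The efficiency bound $V_{\rm opt}$ of Hahn (1998) is the variance of
$$\mathrm{IF}_i=\mu_1(X_i)-\mu_0(X_i)-\tau+\frac{Z_i\{Y_i-\mu_1(X_i)\}}{e_i}-\frac{(1-Z_i)\{Y_i-\mu_0(X_i)\}}{1-e_i}.$$

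We measure the error of the treated weights by
$$\Delta_n=\frac1n\sum_{i=1}^n\Big(nw_i-\frac{Z_i}{e_i}\Big)^2 ,$$
and define $\Delta_n'$ in the same way for the controls. By symmetry, every result on $\Delta_n$ also applies to $\Delta_n'$.

### 2.3 Identifying assumptions

**Assumption 1.** $\{Y(0),Y(1)\}$ is independent of $Z$ given $X$, and $\eta\le e\le1-\eta$ for some $\eta>0$.

**Assumption 2.** The distribution $\alpha$ has no atoms.

Assumption 2 holds as soon as one covariate has a continuous distribution. It excludes designs in which exact stratification is possible.

## 3 Limits of Causal Optimal Transport

### 3.1 Problem formulation

Let $c$ be a cost and $\lambda>0$. For probability vectors $w,a$ on the sample, set
$$\mathrm{OT}_\lambda(w,a)=\min_P\sum_{i,j}\{c(X_i,X_j)P_{ij}+\lambda P_{ij}\log P_{ij}\},$$
where $P$ ranges over couplings of $w$ and $a$. The Sinkhorn divergence is
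$$S_\lambda(w,a)=\mathrm{OT}_\lambda(w,a)-\tfrac12\mathrm{OT}_\lambda(w,w)-\tfrac12\mathrm{OT}_\lambda(a,a).$$
Take $a=(1/n,\dots,1/n)$. The COT weights minimize $S_\lambda(\cdot,a)$ within each treatment group. We study the exact minimizer, without the optional moment constraints.

**Assumption 3.** The cost $c\ge0$ is continuous, symmetric and zero on the diagonal. The Gibbs kernel $k=\exp(-c/\lambda)$ has a positive definite Gram matrix at every finite set of distinct points.

This positivity follows from the hypothesis under which Feydy et al. (2019) show that $S_\lambda$ is a divergence. It holds for $|x-x'|^p$ with $0<p\le2$.

### 3.2 Convergence

Our first result covers all such costs at once.

**Theorem 1.** *Let Assumptions 1–3 hold, with $c$ and $\lambda$ independent of $n$. Then*
$$\sum_{n\ge3}\frac{\log\log n}{n}\,E\min(1,\Delta_n)=\infty. \tag{1}$$
*In particular, for each $\epsilon>0$ there are infinitely many $n$ with*
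$$E\min(1,\Delta_n)\ge\frac1{\log n\,(\log\log n)^{2+\epsilon}}.$$

The bound holds at each distribution, so it applies even if the cost is designed with knowledge of $\alpha$ and $e$. The truncation at one shows that it is not caused by rare, very large weights.

For the example we need a regular design.

**Assumption 4.** $\mathcal X=[0,1]^d$, the density of $\alpha$ lies between two positive constants, and
$$c(x,x')=\frac1{\log(1+|x-x'|^{-2})},\qquad c(x,x)=0. \tag{2}$$

The cost (2) satisfies Assumption 3 for every $\lambda$, as shown in Appendix A.3. At long range it is close to $|x-x'|^2+1/2$, but at short range it vanishes only logarithmically. A unit's nearest neighbor is therefore barely cheaper than its next several neighbors.

**Theorem 2.** *Let Assumptions 1 and 4 hold.*

*(a) If $\lambda>0$ is fixed, then $E\Delta_n\to0$. If $e$ is also Hölder continuous, then $E\Delta_n=O(1/\log n)$.*

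*(b) Let $e$ be Hölder continuous. There is a constant $b_0$, depending only on $d$ and the Hölder exponent, such that for fixed $b\ge b_0$ and $\lambda=b/\log^2n$,*
$$E\Delta_n=O\big(n^{-d/(2b)}\log^4n\big).$$

Part (a) shows that Theorem 1 is sharp up to powers of $\log\log n$. Part (b) shows that its restriction to a fixed penalty cannot be dropped, even when the cost stays fixed.

### 3.3 Statistical inference

The error in the weights appears directly in the risk of $\hat\tau$.

**Corollary 1.** *Under the conditions of Theorem 1, suppose that $e$ and $\mu_1-\mu_0$ are constant and that $\operatorname{var}\{Y(z)\mid X\}=\sigma^2>0$ for both $z$. For each $\epsilon>0$ there are infinitely many $n$ with*
$$nE(\hat\tau-\tau)^2-V_{\rm opt}\ge\frac{\sigma^2}{\log n\,(\log\log n)^{2+\epsilon}}.$$

For a positive result we need some smoothness of the outcomes. Write $W^\beta$ for the $L^2$ Sobolev space of order $\beta$ on $\mathbb R^d$.

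**Assumption 5.** The functions $\mu_0,\mu_1$ are restrictions of elements of $W^\beta$ for some $\beta>d/2$, and the variances $\operatorname{var}\{Y(z)\mid X\}$ are bounded.

**Theorem 3.** *Let Assumptions 1, 4 and 5 hold. Either let $\lambda$ be fixed, or take the setting of Theorem 2(b) with $b_0$ also depending on $\beta$. Then for some $\gamma>0$,*
$$nE\Big(\hat\tau-\tau-\frac1n\sum_i\mathrm{IF}_i\Big)^2=O\big(E\Delta_n+E\Delta_n'+n^{-\gamma}\big). \tag{3}$$
*Hence $\sqrt n(\hat\tau-\tau)\to N(0,V_{\rm opt})$ in distribution. In the setting of Theorem 2(b), $nE(\hat\tau-\tau)^2=V_{\rm opt}+O(n^{-\gamma'})$ for some $\gamma'>0$.*

At fixed $\lambda$, efficiency requires no smoothness of the propensity score and no tuning. For the trials of Corollary 1, under Assumptions 4 and 5, the excess $nE(\hat\tau-\tau)^2-V_{\rm opt}$ is $O(1/\log n)$. Thus that corollary is also sharp up to powers of $\log\log n$.

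### 3.4 Practical considerations

**Weight estimation.** Let $K$ be the Gram matrix of $k$ on the sample. Lemma 1 shows that $w_i=u_i(Ku)_i$, where $u$ minimizes
$$J(u)=\tfrac12u^\top Ku-\frac1n\sum_j\log(Ku)_j \tag{4}$$
over nonnegative vectors supported on the treated units. One strictly convex program therefore gives the weights, with no inner Sinkhorn iterations.

**Hyperparameter tuning.** The exponent in Theorem 2(b) is small, and we have not optimized $b_0$. The theorem separates two asymptotic regimes. It does not recommend a penalty for a given data set.

## 4 Connections to Existing Methods

**Maximum mean discrepancy and energy distance.** As $\lambda\to\infty$, the Sinkhorn divergence tends to a quadratic discrepancy (Feydy et al., 2019). The barrier also holds for these objectives.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and fix a continuous, strictly positive definite kernel with Gram matrix $K$. If $w$ minimizes $(w-a)^\top K(w-a)$ over probability vectors on the treated units, then (1) holds. For $\mathcal X\subset\mathbb R^d$, this includes the weights that minimize the energy distance to $a$.*

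**Nearest neighbor matching.** At $\lambda=0$, COT with the cost (2) is Euclidean nearest neighbor matching. Each $nw_i$ is then an integer, so $\Delta_n$ stays away from zero whenever $1/e(X)$ is non-integer with positive probability. Under the assumptions of Theorem 2(b), an intermediate penalty then beats both endpoints. This proves, for the cost (2), the pattern that Dunipace observed numerically for a Euclidean cost.

**Penalized and calibrated weights.** Our proof of Theorem 2 shows that the fine scales of the cost act like the ridge penalty of Hirshberg et al. (2019). Xu et al. (2026) and Burman et al. (2026) connect entropic transport to importance weighting through relaxed marginals or calibration. Here the COT objective is left unchanged.

## 5 Summary and Remarks

Among costs satisfying Assumption 3, the best rate for the COT weights at a fixed penalty is $(\log n)^{-1+o(1)}$ on regular designs with a Hölder propensity score. The cost (2) attains it, and a vanishing penalty improves it to a polynomial rate.

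Three questions are not settled here. First, a gap of powers of $\log\log n$ remains. Second, the cost (2) is not smooth, so it lies outside the regularity class assumed by Dunipace. We do not determine whether some smooth cost gives efficiency. Third, our results do not cover data-driven penalties or added moment constraints.

## References

- Bartlett, P., Long, P., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *PNAS* 117.
- Barzilai, D. and Shamir, O. (2024). Generalization in kernel regression under realistic assumptions. arXiv:2312.15995.
- Burman, A., Gamalo, M., Ghosal, P. and Kundu, P. (2026). Transporting randomized trial effects to real-world populations via Riesz-calibrated optimal transport. arXiv:2608.23453.
- Dunipace, E. (2021). Optimal transport weights for causal inference. arXiv:2109.01991.
- Feydy, J., Séjourné, T., Vialard, F.-X., Amari, S., Trouvé, A. and Peyré, G. (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*.
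- Haas, M., Holzmüller, D., von Luxburg, U. and Steinwart, I. (2023). Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077.
- Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.
- Hirshberg, D., Maleki, A. and Zubizarreta, J. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.
- Huling, J. and Mak, S. (2024). Energy balancing of covariate distributions. *Journal of Causal Inference* 12.
- Kallus, N. (2020). Generalized optimal matching methods for causal inference. *JMLR* 21.
- Li, Y., Zhang, H. and Lin, Q. (2023). Kernel interpolation generalizes poorly. arXiv:2303.15809.
- Rakhlin, A. and Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.
- Rigollet, P. and Weed, J. (2018). Entropic optimal transport is maximum-likelihood deconvolution. *Comptes Rendus Mathématique* 356.
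- Savaré, G. (1998). Regularity results for elliptic equations in Lipschitz domains. *Journal of Functional Analysis* 152.
- Schilling, R., Song, R. and Vondraček, Z. (2012). *Bernstein Functions*, 2nd ed. De Gruyter.
- Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.
- Tao, T. and Vu, V. (2006). On random ±1 matrices: singularity and determinant. *Random Structures & Algorithms* 28.
- Wong, R. and Chan, K. C. G. (2018). Kernel-based covariate functional balancing for observational studies. *Biometrika* 105.
- Xu, Y., Wang, Y. and Nguyen, X. (2026). Stable causal estimation with optimal transport. arXiv:2610.15212.

## A Proofs

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and write $k_x=k(x,\cdot)$. Since $k(x,x)=1$, we have $\sup|f|\le\|f\|_{\mathcal H}$. The covariates are almost surely distinct, so Gram matrices are invertible. For independent centered vectors $\zeta_i$ in a Hilbert space, expanding the norm gives
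$$E\Big\|\sum_i\zeta_i\Big\|^4\le3\Big(\sum_iE\|\zeta_i\|^2\Big)^2+\sum_iE\|\zeta_i\|^4. \tag{5}$$

### A.1 Structure of the weights

The next lemma combines the change of variables of Feydy et al. (2019) with the relaxation of one marginal used by Rigollet and Weed (2018).

**Lemma 1.** *Suppose some unit is treated. Let $u$ minimize (4), and put $\phi=\sum_iu_ik_{X_i}$. Then $\|\phi\|_{\mathcal H}=1$, and the unique COT weights are $w_i=u_i\phi(X_i)$. The vector $v_i=(nw_i-1)/\phi(X_i)$ satisfies*
$$(Kv)_i\ge0\ \text{ if }Z_i=1,\qquad (Kv)_i=0\ \text{ if }w_i>0. \tag{6}$$

*Proof.* On the feasible cone, $J$ is strictly convex and tends to infinity both at zero and at infinity. It therefore has a unique minimizer $u$. Its gradient there is $Kv/n$, which gives (6).

For any nonzero feasible $\tilde u$, let $Q(\tilde u)_{ij}=\tilde u_iK_{ij}/\{n(K\tilde u)_j\}$. This matrix has column sums $1/n$. By (6), $Q(u)$ has row sums $u_i\phi(X_i)=w_i$. Thus $w$ is a probability vector and $\|\phi\|_{\mathcal H}^2=u^\top Ku=1$.

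Now let $\tilde w$ be any probability vector on the treated units. Minimize $\frac12\tilde u^\top K\tilde u-\sum_i\tilde w_i\log\tilde u_i$ over nonnegative vectors with the same support as $\tilde w$. The minimizer satisfies $\tilde u_i(K\tilde u)_i=\tilde w_i$.

The transport objective equals $\lambda\sum P_{ij}\log(P_{ij}/K_{ij})$. The matrix $(\tilde u_iK_{ij}\tilde u_j)$ couples $\tilde w$ with itself, so nonnegativity of relative entropy gives $\mathrm{OT}_\lambda(\tilde w,\tilde w)=2\lambda\sum_i\tilde w_i\log\tilde u_i$. For a coupling $P$ of $\tilde w$ and $a$,
$$\sum_{i,j} P_{ij}\log\frac{P_{ij}}{K_{ij}}=\mathrm{KL}\{P\,|\,Q(\tilde u)\}+\sum_i\tilde w_i\log\tilde u_i-\frac1n\sum_j\log\{n(K\tilde u)_j\}.$$
Since $\tilde u^\top K\tilde u=1$, it follows that
$$S_\lambda(\tilde w,a)/\lambda=J(\tilde u)+\min_P\mathrm{KL}\{P\,|\,Q(\tilde u)\}+\text{const}.$$
The first term is uniquely minimized at $\tilde u=u$, and the second vanishes there. ∎

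**Lemma 2.** *Let $\kappa=\min k>0$. There is $\phi_\alpha\in\mathcal H$ of norm one with $\phi_\alpha=\int k_x\,\phi_\alpha(x)^{-1}d\alpha(x)$. Both $\phi$ and $\phi_\alpha$ take values in $[\kappa,1]$.*

*Let $\phi_-$ and $\phi_+$ be the minimum and maximum of $\phi_\alpha$ on $\mathcal X$. Let $D=\|\phi-\phi_\alpha\|_{\mathcal H}$, with $D=0$ if no unit is treated. Then*
$$ED^4\le C_\eta\,\phi_-^{-12}n^{-2}.$$

*Proof.* Let $\ell$ be a primitive of $1/\max(t,\kappa)$. The strongly convex functional $\frac12\|f\|_{\mathcal H}^2-\int\ell(f)\,d\alpha$ has a minimizer, which satisfies $f=\int k_x\,\ell'(f(x))\,d\alpha(x)$. Then $\|f\|_{\mathcal H}^2=\int f\ell'(f)\,d\alpha\le1$. Hence $f\le1$, so $\ell'(f)\ge1$, so $f\ge\kappa$. We may therefore take $\phi_\alpha=f$. Likewise $\phi\le1$ gives $\sum_iu_i\ge1$, and so $\phi\ge\kappa$.

For positive $f\in\mathcal H$, put $\mathcal G(f)=f-n^{-1}\sum_ik_{X_i}/f(X_i)$. This map satisfies
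$$\langle\mathcal G(f)-\mathcal G(g),f-g\rangle\ge\|f-g\|_{\mathcal H}^2 .$$
Define
$$F=\mathcal G(\phi)=\frac1n\sum_iv_ik_{X_i},\qquad u_i^*=\frac{Z_i}{ne_i\phi_\alpha(X_i)},\qquad\phi^*=\sum_iu_i^*k_{X_i}.$$
By (6), $\langle F,\phi^*\rangle\ge0=\langle F,\phi\rangle$. The monotonicity inequality then gives $\|\phi-\phi^*\|_{\mathcal H}\le\|\mathcal G(\phi^*)\|_{\mathcal H}$.

Let $D_1=\|\phi^*-\phi_\alpha\|_{\mathcal H}$ and $D_2=\|\mathcal G(\phi_\alpha)\|_{\mathcal H}$. If $D_1\le\phi_-/2$, then $\|\mathcal G(\phi^*)\|_{\mathcal H}\le D_2+D_1+2D_1/\phi_-^2$. Otherwise $D\le2\le4D_1/\phi_-$. In both cases $D\le D_2+4D_1/\phi_-^2$. Each of $D_1,D_2$ is the norm of an average of independent centered vectors bounded by $2/(\eta\phi_-)$, so (5) finishes the proof. ∎

We will compare $v$ with its oracle counterpart
$$\xi_i=(Z_i/e_i-1)/\phi_\alpha(X_i).$$

### A.2 Proof of Theorem 1

We show that accurate weights keep the spectral distribution of the treated Gram matrix nearly unchanged when the sample is doubled. For a continuous kernel, however, that distribution must eventually collapse to zero. In this subsection, constants $C$ depend only on $\eta$ and $\kappa$.

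For a matrix $B$ with singular values $s_j$, let
$$\Psi(B)=\sum_j\frac{s_j^2}{1+s_j^2}.$$
By interlacing, a perturbation of rank $r$ changes $\Psi$ by at most $r$, and deleting rows does not increase $\Psi$.

**Lemma 3.** *For a positive definite matrix $K$ partitioned into blocks $K_{11},K_{12},K_{21},K_{22}$,*
$$\Psi(K_{11})+\Psi(K_{22})-\Psi(K)\le8\{\Psi(K_{21}K_{11}^{-1})+\Psi(K_{12}K_{22}^{-1})\}.$$

*Proof.* Write $K=(I+N)K_0$ with $K_0=\operatorname{diag}(K_{11},K_{22})$. The matrix $N$ has zero diagonal blocks, and the right side of the claim is $8\Psi(N)$.

Split each block of $N$ into the part with singular values at most $1/2$ and the remainder. This gives $N=N_0+N_1$ with $\Psi(N)=\Psi(N_0)+\Psi(N_1)$ and
$$\|N_0\|_{\rm op}\le\tfrac12,\qquad\|N_0\|_F^2\le\tfrac54\Psi(N_0),\qquad\operatorname{rank}N_1\le5\Psi(N_1).$$
In particular, $\Psi(K)\ge\Psi\{(I+N_0)K_0\}-5\Psi(N_1)$.

Put $\Gamma=N_0+N_0^\top+N_0^\top N_0$ and $B=K_0^{-2}$. Let $R=(I+B)^{-1}$ and $R'=(I+\Gamma+B)^{-1}$. The resolvent identity gives
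$$\Psi(K_0)-\Psi\{(I+N_0)K_0\}=\operatorname{tr}B(R'-R)=-\operatorname{tr}(RBR\,\Gamma)+\operatorname{tr}(RBR\,\Gamma R'\Gamma).$$
The matrix $RBR$ is block diagonal and $0\preceq RBR\preceq I/4$. The first term on the right therefore equals $-\operatorname{tr}(RBR\,N_0^\top N_0)\le0$. Since $I+\Gamma\succeq I/4$, we have $0\preceq R'\preceq4I$. The second term is thus at most
$$\|\Gamma\|_F^2\le\tfrac{25}4\|N_0\|_F^2\le8\Psi(N_0).\qquad∎$$

A *study of intensity $t$* is a sample whose size $N_t$ is Poisson with mean $t$. Its treated and control covariates are independent Poisson processes. Let $\delta_n=E\min(1,\Delta_n)$, $\delta_0=0$ and $\bar\delta(t)=E\delta_{N_t}$.

**Lemma 4.** *Let $T,T'$ be the treated covariates of two independent studies of intensity $t\ge1$. For every $L\ge1$,*
$$E\Psi(K_{T'T}K_{TT}^{-1})\le Ct\big[L\{\bar\delta(t)+t^{-1/2}\}+\exp(-L)\big].$$

*Proof.* Let $U\supset T'$ contain all covariates of the second study. Form a hybrid study from the treated units $T$ and the controls $U\setminus T'$. It is again a study of intensity $t$.

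Let $N,\Delta,D,v,\xi$ refer to the hybrid study, and put $G=N(\Delta+D^2)$. Extend $v$ and $\xi$ by zero on $T'$, and let $K$ be the Gram matrix on $T\cup U$. An empty $T$ contributes nothing, so assume $T\ne\emptyset$. Let $T_0\subset T$ be the set of units with zero weight. Each contributes at least one to $N\Delta$. Using also $\phi,\phi_\alpha\ge\kappa$, we obtain
$$|T_0|\le G,\qquad|v-\xi|^2\le CG. \tag{7}$$

Condition on $T$ and $U$. The indicators $\zeta_j=1\{j\notin T'\}$ for $j\in U$ are independent, with variances at least $\eta(1-\eta)$. The vector $\xi$ is fixed on $T$, and $\xi_j=-\zeta_j/\phi_\alpha(X_j)$ on $U$. Let $r$ be the smallest conditional median of $G$.

*Fixing the active set.* The number of subsets of $T$ with at most $r$ elements is bounded by
$$\exp(Lr)\{1+\exp(-L)\}^{|T|}\le\exp(s),\qquad s=Lr+|T|\exp(-L).$$
So there is a fixed $S\subset T$, with $|T\setminus S|\le r$, for which the event $\{T\setminus T_0=S,\ G\le r\}$ has conditional probability at least $\exp(-s)/2$.

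Let $\Pi$ be the orthogonal projection onto the span of the column differences $K_{\cdot i}-K_{\cdot i'}$ with $i,i'\in S$. On that event, (6) gives $\Pi v=0$. By (7), $|\Pi\xi|^2\le Cr$ there.

*From a small-ball probability to a trace.* We use concentration for the distance to a subspace, as in Tao and Vu (2006). Talagrand's (1995) inequality states that a convex 1-Lipschitz function of independent $[0,1]$-valued variables deviates from its median by at least $x$ with probability at most $4\exp(-x^2/4)$.

The function $\zeta\mapsto|\Pi\xi|$ is convex and $1/\kappa$-Lipschitz. It is at most $\sqrt{Cr}$ with probability at least $\exp(-s)/2$, so its median is at most $C\sqrt{s+1}$. Integrating the tail bound, and then using independence of the $\zeta_j$, gives
$$C(s+1)\ge E(|\Pi\xi|^2\mid T,U)\ge\eta(1-\eta)\sum_{j\in U}\Pi_{jj}.$$

Let $\Pi'$ project onto the span of all columns $K_{\cdot i}$ with $i\in T$. Then $\Pi'-\Pi$ is a projection of rank at most $r+1$. The range of $\Pi'$ is the graph of $A=K_{UT}K_{TT}^{-1}$. Hence
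$$\Psi(A)=\operatorname{tr}\{A(I+A^\top A)^{-1}A^\top\}=\sum_{j\in U}\Pi'_{jj}\le C(s+1).$$

*Averaging.* We also have $\Psi(A)\le|U|$. Using this bound when $r>t$,
$$\Psi(A)\le C\{L\min(t,r)+|T|\exp(-L)+1\}+(|U|-t)_+ .$$
Because $r$ is a median, $\min(t,r)\le2E\{\min(t,G)\mid T,U\}$. Furthermore,
$$\min(t,G)\le t\min(1,\Delta)+(N-t)_++ND^2 .$$
Lemma 2 gives $E(ND^2)\le C$, and $E(N_t-t)_+\le\sqrt t$. Take expectations, and note that $K_{T'T}K_{TT}^{-1}$ consists of rows of $A$. ∎

*Proof of Theorem 1.* For a scale $\theta>0$, let $f_\theta(t)=E\Psi(\theta K_{TT})/E|T|$ in a study of intensity $t$. Since $K_{TT}$ is nonsingular, $f_\theta(t)\to1$ as $\theta\to\infty$.

In contrast, $f_\theta(t)\to0$ as $t\to\infty$ with $\theta$ fixed. Indeed, by compactness and continuity, all $k_x$ lie within distance $\epsilon$ of a subspace of finite dimension $m_\epsilon$. So $K_{TT}$ is the sum of a matrix of rank at most $m_\epsilon$ and a positive semidefinite matrix of trace at most $\epsilon^2|T|$. This gives $\Psi(\theta K_{TT})\le m_\epsilon+\theta\epsilon^2|T|$, and $\epsilon$ is arbitrary.

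The union $T\cup T'$ is the treated group of a study of intensity $2t$. Apply Lemma 3 to $\theta$ times its Gram matrix. The right side of that lemma does not depend on $\theta$. Lemma 4 with $L(t)=2\log\log(16+t)$ then yields
$$f_\theta(t)-f_\theta(2t)\le Cg(t),\qquad g(t)=L(t)\{\bar\delta(t)+t^{-1/2}\}+\frac1{\log^{2}(16+t)}.$$

Sum over successive doublings, and then let $\theta\to\infty$. We obtain $1\le C\sum_{j\ge0}g(2^jt)$ for every $t\ge1$. Integrating over $[t_0,2t_0]$ against $dt/t$ gives
$$\log2\le C\int_{t_0}^\infty g(t)\frac{dt}t\qquad\text{for every }t_0\ge1.$$
The integral must therefore diverge. The terms of $g$ that do not involve $\bar\delta$ have finite integrals, so $\int_0^\infty L(t)\bar\delta(t)\,dt/t=\infty$.

Finally, $t\mapsto nP(N_t=n)/t$ is a gamma density with mean $n$, and $L$ is concave. By Jensen's inequality the last integral is at most $\sum_{n\ge1}L(n)\delta_n/n$. This proves (1). The second statement follows because $\sum_n1/\{n\log n(\log\log n)^{1+\epsilon}\}$ converges. ∎

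### A.3 Proof of Theorem 2

We treat both regimes together. From now on $n$ is large, and $\lesssim$ hides constants independent of $n$. Put
$$\Lambda=\exp(\lambda^{-1/2}).$$
This is a constant in regime (a) and equals $n^{1/\sqrt b}$ in regime (b). In expressions such as $\Lambda^C$ and $n^{-\gamma}$, the positive exponents may change from line to line. They depend only on $d$ and the smoothness indices, and never on $b$. Thus $\Lambda^Cn^{-\gamma}\lesssim n^{-\gamma/2}$ once $b_0$ is large enough.

Let $\psi(s)=1/\log(1+1/s)$ and $\mathcal L(s)=\exp\{-\psi(s)/\lambda\}$. The function $1/\psi(s)=\int_0^1(s+t)^{-1}dt$ is a Stieltjes function. The reciprocal of a nonzero Stieltjes function is a Bernstein function, and $\exp(-\psi/\lambda)$ is completely monotone for Bernstein $\psi$ (Schilling et al., 2012, Chapters 3 and 7). Hence $\mathcal L$ is the Laplace transform of a probability measure $\nu$, and
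$$k=\int G_t\,\nu(dt),\qquad G_t(x,x')=\exp(-t|x-x'|^2).$$
Since $\psi(s)\ge s$, the measure $\nu$ is supported on $[1/\lambda,\infty)$. In particular, Assumption 3 holds.

We now take $\mathcal H$ to be the space of $k$ on all of $\mathbb R^d$, with $\|f\|_{\mathcal H}^2=(2\pi)^{-d}\int|\hat f|^2/\hat k$. The space of Appendix A.1 is isometric to $\mathcal H_0$, the closed span of $\{k_x:x\in\mathcal X\}$.

**Lemma 5.** *For every $\beta>d/2$, $\|f\|_{\mathcal H}\lesssim\Lambda^C\|f\|_{W^\beta}$. Moreover,*
$$\phi_-\gtrsim\Lambda^{-C},\qquad\phi_+/\phi_-\lesssim1+1/\lambda,\qquad\|\phi_\alpha\|_{W^d}\lesssim\Lambda^C.$$

*Proof.* We have
$$\hat k(\omega)=\int(\pi/t)^{d/2}\exp\{-|\omega|^2/(4t)\}\,\nu(dt)\lesssim(1+|\omega|)^{-d}. \tag{8}$$

For a lower bound, fix $\epsilon\in(0,1)$ and $T\ge2$. Set $s_1=T^{-1-\epsilon}$ and $s_2=T^{-1-2\epsilon}$. The function $\exp(-s_2t)-\exp(-s_1t)$ is at most one, and it is at most $T^{-\epsilon}$ outside $(T,T^{1+3\epsilon}]$. Therefore
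$$\nu(T,T^{1+3\epsilon}]+T^{-\epsilon}\ge\mathcal L(s_2)-\mathcal L(s_1)\ge\frac{\psi(s_1)-\psi(s_2)}\lambda\,\mathcal L(s_1)\gtrsim\frac{\exp\{-1/(\lambda\log T)\}}{\log T}.$$
If $T\ge\Lambda^{\sqrt{2/\epsilon}}$, the last numerator is at least $T^{-\epsilon/2}$. Take $T=T_0\Lambda^{\sqrt{2/\epsilon}}(1+|\omega|^2)$ with $T_0$ a large constant. Then $\nu(T,T^{1+3\epsilon}]\ge T^{-\epsilon}$, so $\hat k(\omega)\gtrsim T^{-(1+3\epsilon)d/2-\epsilon}$. Choosing $\epsilon$ small proves the first claim.

Next let $r_j=2^{-j}\sqrt d$, $a_j=r_j^d\mathcal L(r_j^2)$ and $a_*=\max_{j\ge1}a_j$. For a set $B\subset\mathcal X$ of diameter at most $r_j$, the equation for $\phi_\alpha$ gives
$$r_j^d\gtrsim\alpha(B)=\int_B\int\frac{k(x,x')}{\phi_\alpha(x)\phi_\alpha(x')}\,d\alpha(x')\,d\alpha(x)\ge\mathcal L(r_j^2)\Big(\int_B\frac{d\alpha}{\phi_\alpha}\Big)^2.$$
Each shell $\{x':r_j<|x-x'|\le2r_j\}$ is covered by boundedly many such sets, and $k\le\mathcal L(r_j^2)$ on it. Summing over shells gives $\phi_+\lesssim\sum_j\sqrt{a_j}$. The same equation gives
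$$\phi_-\phi_+\ge\min_{x\in\mathcal X}\int k(x,x')\,d\alpha(x')\gtrsim a_*.$$

Choosing $j$ with $r_j\le1/\Lambda<2r_j$ shows that $a_*\gtrsim\Lambda^{-d-1/2}$. Since $\phi_+\le1$, this bounds $\phi_-$ from below. Since $a_j\le\min(a_*,r_j^d)$, we also get $\phi_+\lesssim(1+\log\Lambda)\sqrt{a_*}$. Thus $\phi_+/\phi_-\lesssim(1+\log\Lambda)^2\lesssim1+1/\lambda$.

Finally, $\phi_\alpha$ is the convolution of $k$ with a function of $L^2$ norm $\lesssim1/\phi_-$. By (8), $\|\phi_\alpha\|_{W^d}\lesssim\Lambda^C$. ∎

*Proof of Theorem 2.* Partition $\mathcal X$ into cubes of side $h$, and put $M=nh^d$. In regime (a), choose $M\sim A\log n$ with $A$ a large constant. In regime (b), choose $M\sim n^{d/(2b)}$ and require $b\ge18d^2$. In both regimes $\log(1/h)\ge(\log n)/(3d)$.

**Step 1: the fine scales act as a ridge.** Split $k=k_{\rm lo}+k_{\rm hi}$ by integrating over $t\le h^{-2}$ and over $t>h^{-2}$. Put $\rho=\nu(h^{-2},\infty)$. Then $K_{\rm hi}=\rho I+N$, where $N$ has zero diagonal. The inequalities
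$$1-\mathcal L(n^{-10})-1/n\le\nu(n^9,\infty)\le\rho\lesssim1-\mathcal L(h^2)$$
show that $\rho\asymp\nu(n^9,\infty)$. Both have order $1/\log n$ in regime (a) and order one in regime (b).

Differentiation gives
$$q(s):=\int st\exp(-st)\,\nu(dt)=-s\mathcal L'(s)=\frac{\psi(s)^2}{\lambda(1+s)}\,\mathcal L(s).$$
For $s\le h^2$, the fraction is at most $\psi(h^2)^2/\lambda\le1/8$. Hence $\mathcal L(s)\le\mathcal L(h^2)(h^2/s)^{1/8}$. In regime (a), $\psi(h^2)^2\lesssim\rho/M$. In regime (b), $\mathcal L(h^2)\le\mathcal L(n^{-2/d})\lesssim\rho/M$. So in both,
$$q(s)\lesssim(\rho/M)(h^2/s)^{1/8}\qquad(s\le h^2). \tag{9}$$

Since $\nu(t,2t]\lesssim q(1/t)$, it follows that
$$k_{\rm hi}(x,x')\lesssim\frac\rho M\sum_{j\ge0}2^{j/8}\exp(-2^j|x-x'|^2/h^2).$$
As a function of $x'$, the sum has $L^1$ norm $\lesssim h^d$ and $L^2$ norm $\lesssim h^{d/2}$. Writing $S_i$ for the row sums of $K_{\rm hi}$, we conclude that
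$$E\|N\|_F^2\lesssim n\rho^2/M,\qquad ES_i^2\lesssim\rho^2. \tag{10}$$

**Step 2: a good event.** Let $m=\lceil d/2\rceil+1$. For a unit $i$ in a cell $Q$, let $\hat X_i\in[0,1]^d$ be its position after rescaling $Q$. Let $p_i$ be the vector of monomials of degree less than $m$ evaluated at $\hat X_i$, and set $\Gamma_Q=\sum_{i\in Q}Z_ip_ip_i^\top$. Define $\Omega$ by three conditions:

1. All distances between sample points are at least $n^{-4}$.
2. $D\le n^{-1/8}$.
3. Every cell $Q$ contains at most $C_1M$ units, has $\Gamma_Q\succeq MI/C_1$, and has $|\sum_{i\in Q}\xi_ip_i|\le\epsilon_0M/\phi_+$.

Here $C_1$ is a large constant and $\epsilon_0$ is a small one. Neither depends on $A$.

Condition 1 fails with probability $O(n^{-2})$. By Lemmas 2 and 5, condition 2 fails with probability $\lesssim\Lambda^Cn^{-3/2}$. The density and overlap bounds give $E\Gamma_Q\succeq2MI/C_1$. By Bernstein's inequality, applied entrywise, condition 3 fails with probability $\lesssim n\exp\{-\epsilon_1M(\phi_-/\phi_+)^2\}$ for some $\epsilon_1>0$ independent of $A$. For $A$ or $b$ large enough, therefore,
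$$P(\Omega^c)\lesssim n^{-5/4}.$$

On $\Omega$, the Gram matrix of $G_t$ lies between $I/2$ and $2I$ for all $t>n^9$. Hence
$$\rho|y|^2\lesssim y^\top Ky\qquad(y\in\mathbb R^n). \tag{11}$$
Also $D\le\phi_-/M$ on $\Omega$. Thus $\phi_\alpha/2\le\phi\le2\phi_\alpha$ on $\mathcal X$, and $\tilde\xi_i=(Z_i/e_i-1)/\phi(X_i)$ satisfies $|\tilde\xi_i-\xi_i|\lesssim1/(M\phi_-)$.

**Step 3: a locally balanced competitor.** On $\Omega$, define
$$v^\circ_i=\tilde\xi_i-Z_i\,p_i^\top\Gamma_Q^{-1}\sum_{j\in Q}\tilde\xi_jp_j\qquad(i\in Q).$$
Then $\sum_{i\in Q}v_i^\circ p_i=0$ in every cell. For $\epsilon_0$ small, the correction is at most $1/(2\phi_+)\le1/\phi(X_i)$ in absolute value. Therefore $v_i^\circ\ge-1/\phi(X_i)$, with equality for controls.

Define $V_Q$ as one plus the norm of the functional $f\mapsto\phi_-\sum_{i\in Q}\xi_if(\hat X_i)$ on $W^m([0,1]^d)$. Point evaluations are uniformly bounded on this space, so (5) gives $EV_Q^4\lesssim M^2$. Put $\chi=v^\circ-\xi$. On $\Omega$,
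$$|\chi_i|+|v_i^\circ-\tilde\xi_i|\lesssim V_Q/(M\phi_-)\qquad(i\in Q). \tag{12}$$

The functional $f\mapsto\sum_{i\in Q}v_i^\circ f(\hat X_i)$ thus has norm $\lesssim V_Q/\phi_-$, and it annihilates polynomials of degree less than $m$. By the Bramble–Hilbert lemma, the $W^m$ distance from $f$ to these polynomials is $\lesssim\|\nabla^mf\|_{L^2}$. Rescaling and applying Cauchy–Schwarz over cells gives
$$\Big|\sum_iv_i^\circ f(X_i)\Big|^2\lesssim\phi_-^{-2}\,h^{2m-d}\,\|\nabla^mf\|_{L^2}^2\sum_QV_Q^2 .$$

On the unit ball of the reproducing kernel space of $G_t$, we have $\|\nabla^mf\|_{L^2}^2\le\sup_\omega|\omega|^{2m}\hat G_t(\omega)\lesssim t^{m-d/2}$. The supremum of the left side over this ball is $\sum_{i,j}v_i^\circ v_j^\circ G_t(X_i,X_j)$. Since $m-d/2\ge1$, (9) gives
$$\int_{t\le h^{-2}}(h^2t)^{m-d/2}\,\nu(dt)\lesssim q(h^2)\lesssim\rho/M.$$

Put $\mathcal B=n\rho/(M\phi_-^2)$. We claim that
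$$E\big[1_\Omega\big(v^{\circ\top}K_{\rm lo}v^\circ+\chi^\top K_{\rm hi}\chi+|N\xi|^2/\rho\big)\big]\lesssim\mathcal B. \tag{13}$$

- For the first term, combine the last two displays with $E\sum_QV_Q^2\lesssim n$.
- For the second, $\chi^\top K_{\rm hi}\chi\le\sum_i\chi_i^2S_i$. By (12), $E1_\Omega\sum_i\chi_i^4\lesssim n/(M^2\phi_-^4)$. Now use Cauchy–Schwarz and (10).
- For the third, the $\xi_i$ are independent and centered given the covariates, so $E|N\xi|^2\lesssim\phi_-^{-2}E\|N\|_F^2$.

**Step 4: comparison.** Let $\theta=v-v^\circ$. It vanishes on the controls, and $\theta_i\le0$ whenever $w_i=0$. By (6), $\theta^\top Kv\le0$. Therefore
$$\theta^\top K\theta\le-\theta^\top Kv^\circ=-\theta^\top K_{\rm lo}v^\circ-\theta^\top K_{\rm hi}\chi-\theta^\top N\xi-\rho\,\theta^\top\xi .$$
On treated units $\xi_i=g(X_i)$, where $g=(1/e-1)/\phi_\alpha$. For any deterministic $g_1\in\mathcal H$,
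$$|\theta^\top\xi|\le\|g_1\|_{\mathcal H}(\theta^\top K\theta)^{1/2}+|\theta|\Big\{\sum_i(g-g_1)^2(X_i)\Big\}^{1/2}.$$
Apply Cauchy–Schwarz to the other three terms and use (11). Cancel one factor of $(\theta^\top K\theta)^{1/2}$, square, and use (13). The result is
$$E[1_\Omega\,\theta^\top K\theta]\lesssim\mathcal B+\rho^2\|g_1\|_{\mathcal H}^2+n\rho\|g-g_1\|_{L^2(\alpha)}^2 .$$

On $\Omega$ we have $n\Delta_n\le4\phi_+^2|v-\tilde\xi|^2$, and $\Delta_n\lesssim n$ always. With (11), (12) and $\rho,\phi_+\le1$, this yields
$$E\Delta_n\lesssim\frac{(\phi_+/\phi_-)^2}M+\inf_{g_1\in\mathcal H}\Big\{\frac{\|g_1\|_{\mathcal H}^2}n+\|g-g_1\|_{L^2(\alpha)}^2\Big\}+n^{-1/4}.$$

In regime (a), $g$ is fixed and $\mathcal H$ contains all smooth compactly supported functions. The infimum therefore tends to zero.

Now let $e$ be Hölder continuous, in either regime. Since $W^d$ embeds in $C^{1/2}$, Lemma 5 shows that $g$ has Hölder norm $\lesssim\Lambda^C$ for a fixed positive exponent. Extend $g$ with compact support and mollify it at scale $n^{-1/(4d)}$. The result $g_1$ satisfies $\|g_1\|_{W^d}\lesssim\Lambda^Cn^{1/4}$ and $\sup_{\mathcal X}|g-g_1|\lesssim\Lambda^Cn^{-\gamma}$. By Lemma 5 the infimum is $\lesssim\Lambda^Cn^{-\gamma}$.

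For large $b_0$, the last two terms in the bound on $E\Delta_n$ are then $O(1/M)$. The first term is $O(1/\log n)$ in regime (a) and $O(n^{-d/(2b)}\log^4n)$ in regime (b). ∎

### A.4 Proof of Theorem 3

We keep the notation of Appendix A.3. We may assume that $\beta\le d/2+1/20$ and, after multiplying by a smooth cutoff, that $\mu=\mu_1\in W^\beta$ has compact support. Let $\mathsf v=n^{-1}\sum_iv_i\delta_{X_i}$. The imbalance of $\mu$ is
$$B_1=\sum_i(w_i-1/n)\mu(X_i)=\mathsf v(\mu\phi_\alpha)+\mathsf v\{\mu(\phi-\phi_\alpha)\}.$$
We show that $nEB_1^2\lesssim n^{-\gamma}$.

For a random variable $R$, write $[R]_p=(E1_\Omega|R|^p)^{1/p}$. On $\Omega$ we have $\|F\|_{\mathcal H}\le D_2+D+2D/\phi_-^2$. The proof of Lemma 2 and Lemma 5 therefore give
$$[\|F\|_{\mathcal H}]_4+[D]_4+[\|\phi^*-\phi\|_{\mathcal H}]_4\lesssim\Lambda^Cn^{-1/2}. \tag{14}$$

**Step 1: functions of the form $k*y$.** Let $y$ be deterministic, bounded and supported in $\mathcal X$. Put $\tilde y=y\phi_\alpha/p_\alpha$, where $p_\alpha$ is the density of $\alpha$. Then $\sum_iu_i^*\tilde y(X_i)k_{X_i}$ is an average of independent vectors with mean $k*y$. By (5), its distance from that mean has $L^4$ norm $\lesssim\|y\|_\infty n^{-1/2}$.

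By (6), $F\ge0$ at treated units and $\langle F,\phi\rangle=0$. Hence
$$\Big|\sum_iu_i^*\tilde y(X_i)F(X_i)\Big|\le\|\tilde y\|_\infty\langle F,\phi^*-\phi\rangle .$$
With (14), we get
$$[\langle F,k*y\rangle]_2\lesssim\Lambda^C\|y\|_\infty/n. \tag{15}$$

**Step 2: approximating $f=\mu\phi_\alpha$.** The space $W^\beta$ is an algebra and $\beta\le d$. So $\|f\|_{W^\beta}\lesssim\Lambda^C$ and $\|f\|_{\mathcal H}\lesssim\Lambda^C$. Let $f_0$ be the projection of $f$ onto $\mathcal H_0$. We approximate $f_0$ by a variational perturbation argument in the manner of Savaré (1998).

Center the cube at the origin. For $\ell\le1/2$, let $j_\ell$ be a standard mollifier supported in the ball of radius $\ell/2$, and set
$$\mathcal Tg(x)=(g*j_\ell)\{(1-\ell)x\}.$$
Convolution with $j_\ell$ is a contraction on $\mathcal H$, and $\hat k$ is radially decreasing. Hence $\|\mathcal Tg\|_{\mathcal H}^2\le(1-\ell)^{-d}\|g\|_{\mathcal H}^2$. The adjoint satisfies
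$$\mathcal T^*f_0=k*y,\qquad y(x')=\big\langle f_0,\ j_\ell\{(1-\ell)\,\cdot-x'\}\big\rangle_{\mathcal H}.$$
This is immediate when $f_0$ is replaced by $k_x$ with $x\in\mathcal X$, and it extends by linearity and continuity.

For $x'\notin\mathcal X$, the second function in this inner product vanishes on $\mathcal X$, so $y(x')=0$. Thus $\mathcal T^*f_0\in\mathcal H_0$. Lemma 5 with $\beta=d$ gives $\|y\|_\infty\lesssim\Lambda^C\ell^{-2d}$.

Since $\langle f_0,\mathcal T^*f_0\rangle=\langle f,\mathcal T^*f_0\rangle=\langle\mathcal Tf,f_0\rangle$, we have
$$\|f_0-k*y\|_{\mathcal H}^2=\|\mathcal T^*f_0\|_{\mathcal H}^2-\|f_0\|_{\mathcal H}^2+2\langle f-\mathcal Tf,f_0\rangle\lesssim\Lambda^C\big(\ell+\|f-\mathcal Tf\|_{\mathcal H}\big).$$
The function $f$ has compact support and is Hölder of order $\beta-d/2$. So $f-\mathcal Tf$ has $L^2$ norm $\lesssim\Lambda^C\ell^{\beta-d/2}$, while its $W^\beta$ norm is $\lesssim\Lambda^C$. Interpolate to an order strictly between $d/2$ and $\beta$, and apply Lemma 5. This gives $\|f_0-k*y\|_{\mathcal H}\lesssim\Lambda^C\ell^\gamma$.

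Now $\mathsf v(f)=\langle F,f_0\rangle$. Taking $\ell=n^{-1/(8d)}$ and using (14) and (15),
$$[\mathsf v(\mu\phi_\alpha)]_2\lesssim\Lambda^C\big(\ell^{-2d}n^{-1}+\ell^\gamma n^{-1/2}\big)\lesssim\Lambda^Cn^{-1/2-\gamma}.$$

**Step 3: the remainder.** For a signed measure $\mathsf m$ and a kernel $G$, write $\|\mathsf m\|_G^2=\iint G\,d\mathsf m\,d\mathsf m$. The second term of $B_1$ is at most $D\|\mu\mathsf v\|_k$ in absolute value.

For $1/\lambda\le t\le n^9$, we have $\hat G_t(\omega)\lesssim t^{\beta-d/2}(1+|\omega|)^{-2\beta}$. Multiplication by $\mu$ is bounded on the dual space $W^{-\beta}$. By Lemma 5,
$$\|\mu\mathsf v\|_{G_t}^2\lesssim n^{9/20}\|\mathsf v\|_{W^{-\beta}}^2\lesssim\Lambda^Cn^{1/2}\|F\|_{\mathcal H}^2 .$$
For $t>n^9$, the Gram matrix bounds on $\Omega$ give $\|\mu\mathsf v\|_{G_t}^2\le4\|\mu\|_\infty^2\|\mathsf v\|_{G_t}^2$. Integrating against $\nu$ yields $\|\mu\mathsf v\|_k\lesssim\Lambda^Cn^{1/4}\|F\|_{\mathcal H}$. By (14),
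$$[\mathsf v\{\mu(\phi-\phi_\alpha)\}]_2\lesssim\Lambda^Cn^{-3/4}.$$

**Step 4: conclusion.** The imbalance $B_1$ is bounded and $P(\Omega^c)\lesssim n^{-5/4}$. Hence $nEB_1^2\lesssim n^{-\gamma}$. The treated group's contribution to the remainder in (3) is
$$B_1+\sum_i\Big(w_i-\frac{Z_i}{ne_i}\Big)\{Y_i-\mu_1(X_i)\}.$$
The weights do not depend on the outcomes, so the sum has second moment $\lesssim E\Delta_n/n$. The same argument applies to the controls, which proves (3). The remaining claims follow from Theorem 2, the central limit theorem and Cauchy–Schwarz. ∎

### A.5 Proof of Corollary 1

Let $e\equiv p$. Expanding the square in $\Delta_n$ gives
$$E\Big(n\sum_iw_i^2\Big)=E\Delta_n+\frac1p-\frac2p(1-p)^n,$$
and similarly for the controls. In this design $V_{\rm opt}=\sigma^2/p+\sigma^2/(1-p)$. Let $B_1$ and $B_0$ be the imbalances of $\mu_1$ under $w$ and of $\mu_0$ under $w'$. Conditioning on covariates and treatments,
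$$nE(\hat\tau-\tau)^2-V_{\rm opt}=\sigma^2E(\Delta_n+\Delta_n')+nE(B_1-B_0)^2+O\{(1-\eta)^n\}.$$
Now apply Theorem 1 with $\epsilon/2$. Under Assumptions 4 and 5, the same identity, Theorem 2(a) and Appendix A.4 give the upper bound $O(1/\log n)$ stated after Theorem 3. ∎

### A.6 Proof of Proposition 1

Set $v_i=nw_i-1$, $\xi_i=Z_i/e_i-1$ and $D=0$. Replace $\phi$, $\phi_\alpha$ and $\kappa$ by one. Then (7) holds. The optimality conditions on the simplex say that $(Kv)_i$ is constant over the units with $w_i>0$. This gives $\Pi v=0$ in Lemma 4, which was the only use of (6) in that lemma. The rest of Appendix A.2 uses only continuity and strict positive definiteness of the kernel, so (1) follows.

For the energy distance, take $k(x,x')=1+|x|+|x'|-|x-x'|$, which is strictly positive definite. Since the entries of $w-a$ sum to zero, $(w-a)^\top K(w-a)$ is the energy distance between the two weighted samples. ∎
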